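\documentclass[a4paper,11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}[thm]{Lemma}
\newtheorem{cor}[thm]{Corollary}
\newcommand{\A}{\mathcal A}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\one}{\mathbf 1}
\title{The adaptive Gril estimator with more active parameters than observations}
\author{Claude}
\date{Autonomous unpublished manuscript}
\begin{document}
\maketitle

\begin{abstract}
El Anbari and Mkhadri (2013) proved that the adaptive Generalized Ridge-Lasso (AdaGril) has the oracle property when there are $p=n^\nu$ predictors, $\nu<1$, and the quadratic penalty is asymptotically negligible. We remove both restrictions for Gaussian designs with known covariance. After a change of weights and of rescaling, AdaGril is selection consistent and asymptotically normal for general quadratic penalties and $\log p=o(n)$, and the number $s$ of active variables may be much larger than $n$. For graph Laplacian penalties and independent predictors we find the minimax signal threshold with its exact constant, and attain it in polynomial time. It is $\tau_*(\sqrt{2\log p}+\sqrt{2\log k})/\sqrt n$, where $\tau_*$ solves a Pinsker-type problem and $k$ measures the boundary of the support. For the Smooth-Lasso penalty, exact selection is possible up to $s=n^{3/2-o(1)}$, and this exponent is optimal.
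\end{abstract}

\section{Introduction}
We study variable selection and estimation in the model
\begin{equation}\label{model}
y=X\beta^*+\varepsilon ,
\end{equation}
where $X=(x_1,\dots,x_p)$ is an $n\times p$ matrix and the errors have variance $\sigma^2$. Let $\A=\{j:\beta_j^*\ne0\}$ and $s=|\A|$. An estimator has the oracle property (Fan and Li 2001) if it finds $\A$ with probability tending to one and is asymptotically normal on $\A$, as if $\A$ had been known.

Zou (2006) obtained this property for the adaptive Lasso, and Zou and Zhang (2009) for the adaptive Elastic Net. El Anbari and Mkhadri (2013) extended the latter result to a general positive semi-definite matrix $Q$. Their AdaGril estimator is $N\tilde\beta$, where $N=\operatorname{diag}(1+\lambda_2Q_{jj}/n)$,
\begin{equation}\label{ada}
\tilde\beta=\arg\min_\beta\ \|y-X\beta\|^2+\lambda_2\beta^\top Q\beta+\lambda_1^*\sum_j\hat\omega_j|\beta_j|,
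\end{equation}
and $\hat\omega_j=|\hat\beta^0_j|^{-\gamma}$ for an initial estimator $\hat\beta^0$. Their main theorem assumes a well-conditioned $X^\top X/n$, a dimension $p=n^\nu$ with $\nu<1$, and $\lambda_2\|\beta^*\|=o(\sqrt n)$. Its conditions also force $\min_\A|\beta_j^*|\gg\sqrt{p/n}$. In this regime $Q$ has no first-order effect.

Later work has weakened the conditions on $p$ and on the signal. Huang et al.\ (2011) and Fan, Xue and Zou (2014) prove oracle properties in sparse models with $p\gg n$. Hebiri and van de Geer (2011) treat selection with general quadratic penalties. In the sequence model, the sharp signal level is $\sqrt{2\log p}+\sqrt{2\log s}$ standard deviations (Butucea et al.\ 2018). Ndaoud and Tsybakov (2020) reach the optimal order under Gaussian designs when $n\gtrsim s\log(p/s)$. Correlated designs are studied by Gao and Aragam (2025) and Zhang, Liu and Yang (2026).

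One reason for adding a quadratic penalty to the Lasso is that more than $n$ variables can then be selected (Zou and Hastie 2005). It is less clear whether they can be selected \emph{correctly}. The Lasso needs $n\gtrsim s\log(p-s)$ (Wainwright 2009), and the Elastic Net guarantees of Jia and Yu (2010) have the same scaling. Least squares cannot distinguish between models with $n$ or more variables, since all of them interpolate. Recovery results below the Lasso sample size that exploit discrete coefficients, such as Reeves, Xu and Zadik (2019), do not apply to real-valued ones. We know of no minimax theory of selection for real-valued coefficients with $s/n\to\infty$.

We develop such a theory for Gaussian designs with known covariance. A random design is natural here: if $X$ is fixed and $X_\A$ has rank $n$, the law of $y$ does not determine $\A$. Theorem \ref{oracle} gives the oracle property for general $Q$, with no sparsity assumption and with a quadratic penalty that need not be negligible. Theorems \ref{graph} and \ref{grid} show that, for graph penalties, no method can improve its signal condition, even in the constant.

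Section 2 introduces a corrected Gril estimator and credits the earlier ideas that we use. Section 3 defines the adaptive estimator and states the results. Computation is discussed in Section 4, and the Smooth-Lasso case is worked out in Section 5. Section 6 is a short discussion. The proofs are collected in Section 7.

\section{Gril estimators and their correction}
The rows of $X$ are independent $N(0,\Sigma)$ vectors, $\Sigma$ is known and invertible, and $\Omega=\Sigma^{-1}$. The vector $\varepsilon$ is independent of $X$. All parameters, including $\sigma>0$, may depend on $n$. The letters $c,C$ denote positive constants, and $\Sigma_\A$, $Q_\A$ denote principal submatrices.

\subsection{The quadratic fit}
A \emph{penalty} is a non-random matrix $P\succeq0$ whose kernel has dimension less than $n$. The main example is $P=\lambda_2Q$. The Gril fit without its $\ell_1$ term is
\[
\check\beta=(X^\top X+P)^{-1}X^\top y .
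\]
Its residual matrix, residual vector and residual degrees of freedom are
\[
M=I-X(X^\top X+P)^{-1}X^\top,\qquad r=My,\qquad T=\tr M .
\]
Note that $0\preceq M\preceq I$ and $X^\top r=P\check\beta$.

Let $\mu_1,\dots,\mu_p$ be the eigenvalues of $\Sigma^{-1/2}P\Sigma^{-1/2}$, and let $T_*>0$ solve
\begin{equation}\label{fix}
T_*+\sum_i\frac{T_*}{T_*+\mu_i}=n .
\end{equation}
We call $P$ \emph{regular} if $T_*\ge cn$. Put $W=T_*(T_*I+\Sigma^{-1/2}P\Sigma^{-1/2})^{-1}$ and
\begin{equation}\label{tau}
b=(I-W)\Sigma^{1/2}\beta^*,\qquad \tau^2=\frac{\sigma^2+\|b\|^2}{1-\tr(W^2)/n}.
\end{equation}
The number $\tau$ will play the role of the noise level.

\subsection{A corrected initial estimator}
Let $M_j$ be the residual matrix of the fit constrained by $\beta_j=0$, and let $z_j=X\Omega e_j/\sqrt{\Omega_{jj}}$. Our initial estimator is
\begin{equation}\label{pilot}
\hat\beta^0_j=\check\beta_j+\frac{(\Omega P\check\beta)_j}{z_j^\top M_jz_j}.
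\end{equation}
{\bf Remark 1.} If $\Sigma=I$ and $P=\lambda_2Q$, and the denominator is replaced by $n$, then (\ref{pilot}) multiplies $\check\beta$ by $I+\lambda_2Q/n$. The matrix $N$ is the diagonal part of this matrix, and the off-diagonal part matters. For instance, if $Q\beta^*=0$, then $\check\beta$ is unbiased given $X$, whereas $N\check\beta$ has relative bias $\lambda_2Q_{jj}/n$.

\subsection{Earlier results on corrected estimators}
Formula (\ref{pilot}) is a debiasing step in the sense of Zhang and Zhang (2014). The adjustment for degrees of freedom, and the device of conditioning on all directions of $X$ but one, appear in Javanmard and Montanari (2014), Bellec and Zhang (2023) and Celentano, Montanari and Wei (2023). The closest normal approximation to ours is that of Bellec and Zhang, who treat convex penalties with $p/n$ bounded and identify the additional variance term that appears in Theorem \ref{oracle}. Exact selection calls for a bound on all coordinates at once, with the exact Gaussian exponent and with $p/n$ unbounded. This is Theorem \ref{finite}.

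Ndaoud and Tsybakov (2020) select variables by thresholding a debiased estimator. Formula (\ref{tau}) is the known deterministic equivalent of the ridge prediction error (see Cheng and Montanari 2024), and we include a short proof of the version we need. The optimal filters and priors of Section 3.3 are those of Pinsker (1980). Minimax estimation over ellipsoids with random designs is studied by Dicker (2016) and Pathak, Wainwright and Xiao (2024). Rule II below is a variant of hysteresis thresholding (Canny 1986).

\section{The rescaled adaptive Gril estimator}
Fix a list $\mathcal P$ of $L$ penalties, for example $\{\lambda_2Q\}$. Put $t_m=\sqrt{2\log(mL\log p)}$. For each member of the list compute
\[
\hat\tau=\frac{\sqrt n\,\|r\|}{T-2t_p\sqrt n}\quad\text{if }T\ge4t_p\sqrt n,\qquad\hat\tau=\infty\quad\text{otherwise}.
\]
Keep a penalty with the smallest $\hat\tau$, and set $Z_j=\sqrt n|\hat\beta_j^0|/(\hat\tau\sqrt{\Omega_{jj}})$. We estimate $\A$ by one of two rules.

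\medskip\noindent{\bf Rule I.} Take $\hat\A=\{j:Z_j>t_p\}$. For this rule we write $k=\max(s,1)$.

\medskip\noindent{\bf Rule II.} A connected graph on $\{1,\dots,p\}$ is given. Let $\partial\A$ be the set of endpoints of the edges between $\A$ and $\A^c$, and let $k\in[1,p]$ be a known bound on $|\partial\A|$. Label $j$ active if $Z_j>t_p$ and inactive if $Z_j\le t_k$. Give each remaining vertex the label of a nearest labelled vertex.

\medskip
In (\ref{ada}) we take $\lambda_1^*>0$, with $\hat\omega_j=0$ on $\hat\A$ and $\hat\omega_j=\infty$ elsewhere. Under Rule I these are the weights $(t_p/Z_j)^\gamma$ with $\gamma=\infty$. The final estimator vanishes outside $\hat\A$, and
\begin{equation}\label{final}
\hat\beta_{\hat\A}=\Big(I+\frac{\lambda_2}{T_{\hat\A}}\Sigma_{\hat\A}^{-1}Q_{\hat\A}\Big)\tilde\beta_{\hat\A}.
\end{equation}
Here $T_{\hat\A}$ is the value of $T$ for the design $X_{\hat\A}$ and the matrix $\lambda_2Q_{\hat\A}$. When these formulas are undefined, we set $\hat\beta=0$.

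\subsection{A coordinatewise error bound}
The first result makes no assumption on $n$, $p$, $\beta^*$ or the law of $\varepsilon$.

\begin{thm}\label{finite}
For every penalty $P$, index $j$ and $t>0$, the following holds with probability at least $1-4e^{-t^2/2}$: if $T\ge4t\sqrt n$, then
\[
|\hat\beta_j^0-\beta_j^*|\le t\,\sqrt{\Omega_{jj}}\ \frac{\|r\|}{T-2t\sqrt n}.
\]
\end{thm}

The right-hand side is observable. To evaluate it, we assume

\medskip\noindent(A1) $p\to\infty$, $\log p=o(n)$ and $\|\varepsilon\|^2/(n\sigma^2)\to1$ in probability.

\medskip\noindent The last condition holds for i.i.d.\ centered errors from a fixed law with finite variance.

\begin{lem}\label{equiv}
Under (A1), for a regular penalty, the ratios
\[
\frac{T}{T_*},\qquad\frac{\tr(M^2)\,\{n-\tr(W^2)\}}{T_*^2},\qquad\frac{n\|r\|^2}{T^2\tau^2}
\]
tend to $1$ in probability. The condition $p\to\infty$ is not needed here.
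\end{lem}

\subsection{Oracle properties when $s$ may exceed $n$}
We add two assumptions.

\medskip\noindent(A2) $\log L=o(\log p)$, and $\mathcal P$ contains a regular penalty. Let $\tau$ be its value (\ref{tau}).

\medskip\noindent(A3) For a fixed $\xi>0$,
\[
\min_{j\in\A}\frac{|\beta_j^*|}{\sqrt{\Omega_{jj}}}\ge(1+\xi)\,\tau\,\frac{\sqrt{2\log p}+\sqrt{2\log k}}{\sqrt n}.
\]

\begin{thm}\label{oracle}
Under (A1)--(A3), both rules have the following properties.
\begin{enumerate}
\item Selection consistency: $\Pr(\hat\A=\A)\to1$.
\item Asymptotic normality: suppose that $\lambda_2Q_\A$ is regular for the model restricted to $\A$, and let $W_\A$ and $b_\A$ be the corresponding $W$ and $b$. Then $\hat\beta$ has support $\A$ with probability tending to one. For every sequence of unit vectors $\alpha$,
\[
\frac{\sqrt n\,\alpha^\top\Sigma_\A^{1/2}(\hat\beta_\A-\beta_\A^*)}{v_\alpha}\to_dN(0,1),\qquad
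v_\alpha^2=\frac{\sigma^2+\|b_\A\|^2+(\alpha^\top b_\A)^2}{1-\tr(W_\A^2)/n}.
\]
\end{enumerate}
Under (A1), part 2 holds for any selector $\hat\A$ that satisfies part 1.
\end{thm}

The classical oracle variance is recovered under two simple conditions.

\begin{cor}\label{classic}
Assume (A1), $\log L=o(\log p)$, $\lambda_2Q\in\mathcal P$, and
\begin{gather}
\tr\{n\Sigma(n\Sigma+\lambda_2Q)^{-1}\}=o(n),\label{c1}\\
\min\Big\{\frac{\lambda_2\,\beta^{*\top}Q\beta^*}{n},\ \frac{\lambda_2^2\,\|\Sigma^{-1/2}Q\beta^*\|^2}{n^2}\Big\}=o(\sigma^2).\label{c2}
\end{gather}
If (A3) holds with $\sigma$ in place of $\tau$, then both conclusions of Theorem \ref{oracle} hold with $\sigma$ in place of $v_\alpha$.
\end{cor}

\noindent{\bf Remark 2.} The trace in (\ref{c1}) is at most $p$, so (\ref{c1}) is weaker than $p=n^\nu$ with $\nu<1$. If $Q$ and $\Omega$ are bounded and $\sigma$ is fixed, (\ref{c2}) follows from $\lambda_2\|\beta^*\|=o(n)$, instead of $o(\sqrt n)$. The signal need only be of order $\sqrt{\log p/n}$. For Gaussian designs with $p\to\infty$, the corollary therefore weakens the conditions of El Anbari and Mkhadri on the dimension, the quadratic penalty, the signal and the error moments.

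\medskip\noindent{\bf Remark 3.} The estimator also keeps the oracle property in their fixed design setting. Take $\Sigma=X^\top X/n$ and $\mathcal P=\{\lambda_2Q\}$. Then $z_j$ is orthogonal to the other columns, so $z_j^\top M_jz_j=n$ and $\hat\beta^0$ is the least squares estimator, with error $O_P(\sqrt{p/n})$. Since $\lambda_2\|\beta^*\|=o(\sqrt n)$, the quadratic fits on $\{1,\dots,p\}$ and on $\A$ are within $o_P(n^{-1/2})$ of least squares, and $\hat\tau\to\sigma$. Hence Rule I is consistent with any cutoff $t$ such that $\sqrt p\ll t\ll\sqrt n\min_\A|\beta_j^*|$, and (\ref{final}) is within $o_P(n^{-1/2})$ of oracle least squares.

\subsection{Exact signal thresholds}
Now let $\Sigma=I$ and $\varepsilon\sim N(0,\sigma^2I)$. Let $Q$ be the Laplacian of a connected graph of bounded degree, so that $\beta^\top Q\beta=\sum_{i\sim j}(\beta_i-\beta_j)^2$. For $R>0$ consider
\[
\Theta(\eta)=\{\beta:\ \beta^\top Q\beta\le R^2,\ |\beta_j|\ge\eta\text{ whenever }\beta_j\ne0\}.
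\]
We call $\eta_*$ the \emph{sharp threshold} of such a family if, for every fixed $\xi\in(0,1)$:
\begin{itemize}
\item[(i)] when $\eta\ge(1+\xi)\eta_*$, some selector satisfies $\sup_{\beta^*}\Pr(\hat\A\ne\A)\to0$;
\item[(ii)] when $\eta\le(1-\xi)\eta_*$, every selector satisfies $\sup_{\beta^*}\Pr(\hat\A\ne\A)\to1$.
\end{itemize}
The suprema are over the class. In both theorems below the threshold is
\begin{equation}\label{eta}
\eta_*=\tau_*\,\frac{\sqrt{2\log p}+\sqrt{2\log k}}{\sqrt n},\qquad k=\frac{nR^2}{\tau_*^2\log p}.
\end{equation}
For a general graph, put $V_\kappa=(I-\kappa Q^{1/2})_+$ and
\begin{equation}\label{pinsker}
\tau_*^2=\min_{\kappa>0}\frac{\sigma^2+\kappa^2R^2}{\{1-\tr(V_\kappa^2)/n\}_+}.
\end{equation}
The minimum is attained when $p>n\ge2$. At a minimizer $\kappa$ we assume

\medskip\noindent(A4) $\tau_*=O(\sigma)$ and $\max_j(V_\kappa)_{jj}\to0$.

\begin{thm}\label{graph}
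Suppose that $p>n$, $\log p=o(n)$, $k\to\infty$ and (A4) holds. Then (\ref{eta}), with $\tau_*$ from (\ref{pinsker}), is the sharp threshold of $\Theta(\eta)$. Rule II attains it.
\end{thm}

\noindent{\bf Remark 4.} The second part of (A4) is mild. By (\ref{stat}) below, $\tr V_\kappa\le n$, so it holds for every vertex-transitive graph with $p/n\to\infty$. It also holds for every connected graph when $\kappa\to\infty$. Indeed, let $f$ be a unit vector with $f^\top Qf\le\kappa^{-2}$. A connected set of $m$ vertices containing $j$ has a vertex where $|f|\le m^{-1/2}$, and so $|f_j|\le m^{-1/2}+\sqrt m/\kappa$.

\medskip
Sparsity and smoothness can also be used together. Let the graph be the grid $\{1,\dots,p^{1/d}\}^d$, with $d$ fixed. Let $\Theta_s(\eta)$ consist of the vectors of $\Theta(\eta)$ with at most $s$ non-zero entries. With $\omega_d$ the volume of the unit ball of $\mathbb R^d$, put
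\begin{equation}\label{weyl}
H=\Big(\frac sn\Big)^{1/d},\quad c_d=\frac{2\omega_d}{(2\pi)^d(d+1)(d+2)},\quad
\tau_*^2=\min_{x>0}\frac{\sigma^2+x^2H^2R^2}{(1-c_dx^{-d})_+}.
\end{equation}

\begin{thm}\label{grid}
Suppose that $s\le p/2$, that $s/n$ grows faster than every power of $\log p$, and that $k/s^{1-1/d}\to\infty$. Then (\ref{eta}), with $\tau_*$ from (\ref{weyl}), is the sharp threshold of $\Theta_s(\eta)$. Rule II attains it in polynomial time, with a penalty estimated from $o(n)$ observations.
\end{thm}

Here $\sigma$ may be arbitrarily small. The condition on $k$ says that the boundary of a cube of volume $s$, at height $\eta_*$, uses a negligible part of $R^2$.

\section{Computation and choice of the tuning parameters}
Each penalty requires one matrix inversion. With $G=(X^\top X+P)^{-1}$, we have $M_j=M+XGe_je_j^\top GX^\top/G_{jj}$. The steps are:
\begin{enumerate}
\item Compute $\hat\tau$ for each $P\in\mathcal P$ and keep a minimizer.
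\item Compute (\ref{pilot}) and apply Rule I or Rule II.
\item Refit on $\hat\A$ and rescale by (\ref{final}).
\end{enumerate}
For regular penalties, $\hat\tau^2$ is asymptotically the generalized cross-validation criterion $n\|r\|^2/T^2$. Theorem \ref{oracle} already accounts for this data-driven choice.

For $\Sigma=I$ it is convenient to specify a penalty through a filter $0\preceq V\preceq I$ with $\tr V<n-1$. Let $\bar V$ be $V$ with its eigenvalues below $1/p$ raised to $1/p$, and put
\[
P(V)=(n-\tr\bar V)(\bar V^{-1}-I).
\]
Substitution in (\ref{fix}) gives $T_*=n-\tr\bar V$ and $W=\bar V$. If $\tr V\le(1-c)n$, then $P(V)$ is regular and
\begin{equation}\label{filter}
\tau^2\le(1+o(1))\,\frac{\sigma^2+\|(I-V)\beta^*\|^2}{1-\tr(V^2)/n}.
\end{equation}
Theorem \ref{graph} uses $P(V_\kappa)$. One may instead let $\kappa$ run over a geometric grid of ratio $1+1/\log p$ covering $[1/p,p]$, so that $L=O(\log^2p)$. Only $k$ then has to be supplied. The procedure of Theorem \ref{grid} uses $\sigma$, $R$ and $s$.

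\section{An example: the Smooth-Lasso penalty}
Take $\beta^\top Q\beta=\sum_j(\beta_{j+1}-\beta_j)^2$, which is the case $d=1$ of Theorem \ref{grid}. Here $c_1=1/(3\pi)$, and $\tau_*$ is the root larger than $\sigma$ of
\[
(\tau_*^2-\sigma^2)^3=\frac{3s^2R^2}{4\pi^2n^2}\,\tau_*^4 .
\]
Let $s=n^a$ and $p=n^{a'}$ with $1<a<a'$. There are three cases of interest.

\medskip\noindent1. Let $a<3/2$ and $\sigma\sqrt{\log p/n}\ll R\ll\sigma n/s$. Then $\tau_*\sim\sigma$. Refit on the whole sample with $\lambda_2=n\kappa^2$, where $s/n\ll\kappa\ll\sigma/R$. The support has at most $k+1$ runs. The Laplacian of a run of length $l$ has eigenvalues at least $4i^2/l^2$, $0\le i<l$. Hence $\tr W_\A\le k+1+s/\kappa=o(n)$. As in the proof of Corollary \ref{classic}, $\|b_\A\|=O(\kappa R)=o(\sigma)$. So the classical oracle property holds, with variance $\sigma^2$ and signals of order $\sigma\sqrt{\log p/n}$, although $s/n\to\infty$.

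\medskip\noindent2. Let $a<3/2$ and $R\gg\sigma n/s$. The threshold no longer depends on $\sigma$:
\[
\eta_*\sim\frac{\sqrt3}{2\pi}\,\frac{Rs}{n^{3/2}}\,\big(\sqrt{a'}+\sqrt{3-2a}\big)\sqrt{2\log n}.
\]

\noindent3. Let $a\ge3/2$. Then no selector is consistent for any $\eta=o(R)$, however small $\sigma$ is. To see this, decrease $\sigma$ if necessary, and apply Theorem \ref{grid} with a smaller sparsity $s'$ such that $s'\sqrt{\log p}/n^{3/2}\to0$ slowly enough. For comparison, a non-zero vector of the class exists only if $\eta\le R$.

\section{Discussion}
The quadratic constraint changes the selection problem in two ways. The dimension enters the noise level only through the spectrum of $Q$, which is why $s$ may exceed $n$. For graph penalties, the usual term $\sqrt{2\log s}$ is also replaced by $\sqrt{2\log k}$.

These results concern the modified estimator (\ref{final}), in which the initial estimator performs the selection. We do not claim them for the original weights and diagonal rescaling. Apart from Remark 3, they need a Gaussian design with known covariance. The matching lower bounds are proved for $\Sigma=I$ and graph Laplacians. Unknown covariance, and exact constants for correlated predictors, remain open.

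\section{Proofs}
We write ``w.h.p.'' for ``with probability tending to one''. For a standard Gaussian vector $z$ and $B\succeq0$, Lemma 1 of Laurent and Massart (2000) states that each of the events
\begin{equation}\label{lm}
z^\top Bz<\tr B-2\|B\|_F\sqrt x,\qquad z^\top Bz>\tr B+2\|B\|_F\sqrt x+2\|B\|x
\end{equation}
has probability at most $e^{-x}$. Polarization and a union bound give the following fact when $\log p=o(n)$.

\medskip\noindent(F) Consider $O(p^2)$ triples $(B,g,g')$. In each, $0\preceq B\preceq I_n$, the vectors $g,g'$ are standard Gaussian, and the three are independent. Then w.h.p.\ all the numbers $g^\top Bg-\tr B$ and $g^\top Bg'$ are $O(\sqrt{n\log(np)})=o(n)$.

\begin{proof}[Proof of Theorem \ref{finite}]
We first isolate one direction. Let $a^\top\Omega a=1$, $z=X\Omega a$ and $X_0=X-za^\top$. Then $z$ is standard Gaussian and independent of $(X_0,\varepsilon)$.

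Let $v$ minimize $v^\top Pv$ subject to $a^\top v=1$, and let $\mu$ be the minimum. Then $v^\top Pf=0$ for all $f\perp a$. Write $\beta=\theta v+f$ with $\theta=a^\top\beta$ and $f\perp a$. With $m=X_0v$ and $x=z+m$,
\[
X\beta=\theta x+X_0f,\qquad\beta^\top P\beta=\mu\theta^2+f^\top Pf .
\]
Let $M_a$ be the residual matrix of the fit restricted to $a^\perp$. It depends only on $X_0$. Minimizing over $f$ leaves the criterion $(y-\theta x)^\top M_a(y-\theta x)+\mu\theta^2$. Hence
\begin{equation}\label{prof}
a^\top\check\beta=\frac{x^\top M_ay}{\mu+x^\top M_ax},\qquad M=M_a-\frac{M_axx^\top M_a}{\mu+x^\top M_ax},
\end{equation}
and $0\le\tr M_a-T\le1$. Put $\theta^*=a^\top\beta^*$, $\Delta=\theta^*-a^\top\check\beta$ and $y_0=y-\theta^*x$. The vector $y_0$ depends only on $(X_0,\varepsilon)$, and
\begin{equation}\label{res}
r=w+\Delta M_az,\qquad w=M_a(y_0+\Delta m).
\end{equation}
Although $w$ depends on $z$, it lies in $E=\operatorname{span}(M_ay_0,M_am)$, which does not.

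Now take $a=e_j/\sqrt{\Omega_{jj}}$, so that $z=z_j$ and $M_a=M_j$. From $P\check\beta=X^\top r$ and (\ref{res}),
\[
\frac{\hat\beta_j^0-\beta_j^*}{\sqrt{\Omega_{jj}}}=\frac{z^\top r}{z^\top M_az}-\Delta=\frac{z^\top w}{z^\top M_az}.
\]
Condition on $(X_0,\varepsilon)$ and put $S=\tr(M_a^2)$. The spaces $E$ and $M_aE$ have dimension at most two, and $\Pr(\chi_2^2>t^2)=e^{-t^2/2}$. Together with (\ref{lm}), this shows that with probability at least $1-4e^{-t^2/2}$,
\begin{gather*}
|z^\top w|\le t\|w\|,\qquad|z^\top M_aw|\le t\|w\|,\\
z^\top M_az\ge T-t\sqrt{2n},\qquad\|M_az\|^2\ge S-t\sqrt{2S}.
\end{gather*}
Suppose that $\rho=t\sqrt n/T\le1/4$. Then $S\ge T^2/n=t^2/\rho^2$, so $\|M_az\|^2\ge S/2\ge t^2/(2\rho^2)$. By (\ref{res}),
\[
\|r\|^2\ge\|w\|^2-\frac{(z^\top M_aw)^2}{\|M_az\|^2}\ge(1-2\rho^2)\|w\|^2 .
\]
The normalized error is therefore at most
\[
\frac{t\|r\|}{T(1-\sqrt2\rho)\sqrt{1-2\rho^2}}\le\frac{t\|r\|}{T(1-2\rho)}.\qedhere
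\]
\end{proof}

\begin{proof}[Proof of Lemma \ref{equiv}]
After a linear change of parameter, $P=\operatorname{diag}(\mu_i)$, the columns $g_1,\dots,g_p$ are independent standard Gaussian vectors, and the coefficients are $\theta_1,\dots,\theta_p$. With $w_i=T_*/(T_*+\mu_i)$ we have $\|b\|^2=\sum_i(1-w_i)^2\theta_i^2$.

An independent uniform rotation of $\mathbb R^n$ changes none of $T$, $\tr(M^2)$ and $\|r\|$. So we may take $\varepsilon=\theta_0g_0$, where $g_0$ is a further standard Gaussian vector, independent of the others and of $\|\varepsilon\|$. Here $\theta_0=\|\varepsilon\|/\|g_0\|=\sigma(1+o_P(1))$. We treat $g_0$ as a column with $\mu_0=\infty$ and $w_0=0$.

For a set $J$ of one or two indices, let $G_J$ collect these columns, and let $M_{-J}$ be the residual matrix without them. We have $0\preceq M\preceq M_{-J}\preceq I$, and the difference has rank at most two. By (F), w.h.p.\ and uniformly in $J$,
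\begin{equation}\label{good}
G_J^\top M_{-J}G_J=TI+o(n),\qquad G_J^\top M_{-J}^2G_J=\tr(M^2)I+o(n).
\end{equation}
We work on this event.

Put $q_i=g_i^\top M_{-\{i\}}g_i$. The Schur complement formula gives $n=T+\sum_{i\ge1}q_i/(q_i+\mu_i)$. The left side of (\ref{fix}) is increasing in $T_*$, and $q_i=T+o(n)$ uniformly. Hence $T=T_*+o(n)$, which is the first claim. In particular $\tr(M^2)\ge T^2/n\ge cn$.

Let $\mu_J$ and $w_J$ be the diagonal matrices with entries $\mu_i$ and $w_i$, $i\in J$. Put $\mathcal E=G_J^\top M_{-J}G_J-T_*I=o(n)$. The Woodbury identity gives
\[
MG_J=M_{-J}G_J\{I+(\mu_J+T_*I)^{-1}\mathcal E\}^{-1}(I-w_J),
\]
and this extends by continuity to $\mu_i\in\{0,\infty\}$. The matrix in braces is $I+o(1)$. So, uniformly in $i$ and $l$,
\begin{equation}\label{gram}
g_i^\top M^2g_l=(1-w_i)(1-w_l)\{\tr(M^2)1_{i=l}+o(n)\}.
\end{equation}
Direct algebra gives $T-\tr(M^2)=\sum_{0<\mu_i<\infty}\|Mg_i\|^2/\mu_i$. Since $(1-w_i)^2/\mu_i=w_i(1-w_i)/T_*$, we obtain
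\[
T=(1+o(1))\tr(M^2)\,\frac{T_*+\sum_iw_i(1-w_i)}{T_*}.
\]
By (\ref{fix}) the numerator equals $n-\tr(W^2)$. This is the second claim.

Finally, $\|r\|^2=\sum_{i,l\ge0}\theta_i\theta_l\,g_i^\top M^2g_l$. By (\ref{gram}), the diagonal terms sum to $(1+o(1))\tr(M^2)(\theta_0^2+\|b\|^2)$. Multiply the $g_i$ by independent random signs. This preserves their law, the matrix $M$, the number $\theta_0$ and the event (\ref{good}). With respect to these signs, the off-diagonal sum has second moment $o(n^2)(\theta_0^2+\|b\|^2)^2$, again by (\ref{gram}). It is therefore negligible, and the third claim follows from the first two.
\end{proof}

\begin{proof}[Proof of Theorem \ref{oracle}]
\emph{Selection.} Let $B=\A$ for Rule I and $B=\partial\A$ for Rule II. If this set is empty, let $B=\{1\}$. Put $m_j=\sqrt n|\beta_j^*|/(\hat\tau\sqrt{\Omega_{jj}})$. Apply Theorem \ref{finite} to every member of $\mathcal P$. Outside an event of probability at most $8/\log p$, and provided $\hat\tau<\infty$,
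\[
|Z_j-m_j|\le t_p\ \text{ for all }j,\qquad|Z_j-m_j|\le t_k\ \text{ for }j\in B .
\]
Lemma \ref{equiv} gives $\hat\tau\le(1+o_P(1))\tau$. Also $t_m\le\sqrt{2\log m}+o(\sqrt{\log p})$. By (A3), w.h.p.\ $m_j>t_p+t_k$ for all $j\in\A$. This settles Rule I.

For Rule II, every inactive vertex has $Z_j\le t_p$ and every active vertex has $Z_j>t_k$. So all the initial labels are correct. Moreover, every vertex of $B$ receives one. Take a shortest path from an unlabelled vertex to a nearest labelled vertex. It contains no edge between $\A$ and $\A^c$, because the first endpoint of such an edge would be a closer labelled vertex. Hence the copied label is correct.

\medskip\emph{Normality.} Since $\hat\A=\A$ w.h.p., it suffices to study the estimator computed on $\A$. We drop the subscript $\A$ and reparametrize so that $\Sigma=I$. Then $\hat\beta=\check\beta+X^\top r/T$. Use (\ref{prof}) and (\ref{res}) with $a=\alpha$ to get
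\[
T\alpha^\top(\hat\beta-\beta^*)=z^\top w+\Delta(z^\top M_az-T).
\]
Put $\zeta=z^\top M_az-\tr M_a$ and $h^2=m^\top M_am$. Define the following functions of $(X_0,\varepsilon)$:
\[
\Delta_0=\frac{\mu\theta^*-m^\top M_ay_0}{\mu+h^2+\tr M_a},\quad w_0=M_a(y_0+\Delta_0m),\quad\varrho^2=\|w_0\|^2+n\Delta_0^2 .
\]
By (\ref{prof}),
\[
(\mu+x^\top M_ax)(\Delta-\Delta_0)=-z^\top w_0-\Delta_0(z^\top M_am+\zeta).
\]
We have $\zeta=O_P(\sqrt n)$, $\|M_am\|\le h$ and $z^\top M_am=O_P(h)$. By regularity, $x^\top M_ax\ge c(h^2+n)$ w.h.p. Thus $(h+\sqrt n)|\Delta-\Delta_0|=O_P(\varrho/\sqrt n)$. It follows that
\begin{align}
T\alpha^\top(\hat\beta-\beta^*)&=z^\top w_0+\Delta_0\zeta+o_P(\varrho),\label{expand}\\
\|r\|^2&=\|w_0\|^2+\Delta_0^2\tr(M_a^2)+o_P(\varrho^2).\label{norm}
\end{align}
W.h.p.\ $\tr(M_a^2)=\tr(M^2)+O(1)$ is of order $n$. So (\ref{norm}) and Lemma \ref{equiv} show that $\varrho$ is of order $\tau\sqrt n$. Consequently, for every non-random $\alpha$ of norm at most one,
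\begin{equation}\label{rates}
\alpha^\top(\check\beta-\beta^*)=O_P(\tau),\qquad\alpha^\top(\hat\beta-\beta^*)=O_P(\tau/\sqrt n).
\end{equation}

Next we identify $\Delta$. Since $\hat\beta=(I+P/T)\check\beta$ and $WP=T_*(I-W)$,
\[
W\hat\beta=\check\beta+(T_*/T-1)(I-W)\check\beta .
\]
Apply (\ref{rates}) to $W\alpha$ and $(I-W)\alpha$, and use $\|b\|\le\tau$. This gives $\Delta=\alpha^\top b+o_P(\tau)$.

Given $(X_0,\varepsilon)$, the main term of (\ref{expand}) has variance $\varsigma^2=\|w_0\|^2+2\Delta_0^2\tr(M_a^2)$. Divide it by $\varsigma$ and diagonalize $M_a$. It becomes $\sum_i\{c_iz_i+l_i(z_i^2-1)\}$, with $\sum_i(c_i^2+2l_i^2)=1$ and $\max_i|l_i|=O_P(n^{-1/2})$. Its conditional cumulant generating function is
\[
\sum_i\Big\{\frac{u^2c_i^2}{2(1-2ul_i)}-ul_i-\frac12\log(1-2ul_i)\Big\},
\]
which tends to $u^2/2$ in probability for each fixed $u$. By (\ref{norm}) and Lemma \ref{equiv}, $n\varsigma^2/T^2=(1+o_P(1))v_\alpha^2$. This proves the normal limit.

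\medskip\emph{Support of $\hat\beta$.} For fixed $\varepsilon$, each coordinate of the estimator computed on $\A$ is a rational function of $X_\A$. It is therefore almost surely non-zero or identically zero. Choose $\delta_n\to0$ such that $|\|\varepsilon\|^2/(n\sigma^2)-1|\le\delta_n$ w.h.p. Suppose that, for infinitely many $n$, some coordinate vanished identically for some vector $\varepsilon$ in this range. These non-random error vectors satisfy (A1), so the normal limit would apply to a constant. This is impossible.
\end{proof}

\begin{proof}[Proof of Corollary \ref{classic}]
Since $T_*\le n$, condition (\ref{c1}) gives $\tr W=o(n)$. Hence $T_*\sim n$ and $\tr(W^2)=o(n)$. The inequality
\[
\frac{\mu^2}{(T_*+\mu)^2}\le\min\Big\{\frac{\mu}{4T_*},\frac{\mu^2}{T_*^2}\Big\}
\]
and (\ref{c2}) give $\|b\|=o(\sigma)$. So $\tau\sim\sigma$.

Restricting the model to $\A$ does not increase the left side of (\ref{c1}), by the Courant--Fischer theorem. It does not increase that of (\ref{c2}) either, because $f_\A^\top\Sigma_\A^{-1}f_\A\le f^\top\Omega f$ for all $f$. Hence $\lambda_2Q_\A$ is regular and $v_\alpha\sim\sigma$.
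\end{proof}

Both lower bounds rest on the next lemma, in which a small Gaussian perturbation of the active coefficients acts as additional noise. Exchanging an active and an inactive variable is a standard argument in exact recovery. Here the exchange is accompanied by a shift of the perturbation.

\begin{lem}\label{lower}
Let $\Sigma=I$, $\varepsilon\sim N(0,\sigma^2I)$, $p>n$ and $\log p=o(n)$. Let $\Pi\succeq0$ satisfy $\max_j\Pi_{jj}=o(\sigma^2/n)$. Suppose that the root $T_\Pi$ of
\begin{equation}\label{fixpi}
x+\tr\{x\Pi(x\Pi+\sigma^2I)^{-1}\}=n
\end{equation}
is at least $cn$. Let $1\le k_0=o(n)$ and $\Lambda=\sqrt{2\log p}+\sqrt{2\log k_0}$, and let $u$ satisfy $c\Lambda\le u\sqrt{T_\Pi}/\sigma\le(1-c)\Lambda$. Draw a $k_0$-subset $S$ of a fixed set $J$ uniformly, in one of two settings:
\begin{itemize}
\item[(a)] $J=\{1,\dots,p\}$ and $\A=S^c$;
\item[(b)] $|J|\ge p/2$, $\Pi_{jj}=0$ for $j\in J$, and $\A=J^c\cup S$.
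\end{itemize}
Draw $\nu\sim N(0,\Pi)$ independently, and put $\beta^*=D(u\one+\nu)$, where $D=\operatorname{diag}(\one_\A)$. Then $\|\nu\|_\infty=o_P(u)$, and $\Pr(\hat\A=\A)\to0$ for every selector, randomized or not.
\end{lem}

\begin{proof}
The number $u$ is of order $\sigma\sqrt{\log p/n}$, so the first claim follows from a union bound. For the second, it suffices to show that w.h.p.\ $\A$ is not a posterior mode.

\emph{Step 1: the information matrix.} Fix $\A$. Put $K=\sigma^2I+XD\Pi DX^\top$ and $Y=XD\Pi^{1/2}/\sigma$, and let $M=\sigma^2K^{-1}=(I+YY^\top)^{-1}$. The matrix $D\Pi D-\Pi$ has rank at most $2k_0$. Lemma \ref{equiv}, applied on the range of $\Pi$ with penalty $\sigma^2\Pi^{-1}$, therefore gives $\tr M=T_\Pi+o_P(n)$.

W.h.p.\ all columns have norm at most $2\sqrt n$. Setting two columns $x_l,x_m$ to zero then changes $Y$ into a matrix $Y_0$ with $\|Y-Y_0\|=o(1)$. Put $M_0=(I+Y_0Y_0^\top)^{-1}$. We have
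\[
M_0-M=M\{Y(Y-Y_0)^\top+(Y-Y_0)Y_0^\top\}M_0
\]
and $\|MY\|,\|M_0Y_0\|\le1/2$. So $\|M-M_0\|=o(1)$. Since $M_0$ is independent of $x_l$ and $x_m$, fact (F) gives, w.h.p.\ and uniformly,
\begin{equation}\label{info}
x_l^\top K^{-1}x_m=\mathcal I\{1_{l=m}+o(1)\},\qquad\mathcal I=T_\Pi/\sigma^2 .
\end{equation}

\emph{Step 2: the exchange.} Given $(\A,X)$, the variables $U_l=x_l^\top K^{-1}(y-uX\one_\A)$ are centered Gaussian with covariance (\ref{info}). Let $i$ maximize $U_l$ over $J\setminus\A$, and let $j$ minimize it over $J\cap\A$. One of these sets has $k_0$ elements, and the other has at least $p/2-k_0$. The Sudakov--Fernique comparison with independent variables, and Gaussian concentration, give
\[
U_i-U_j\ge(1-o_P(1))\sqrt{\mathcal I}\,\Lambda .
\]
The set $\A'=(\A\cup\{i\})\setminus\{j\}$ has the same prior probability as $\A$. With $v=u(x_i-x_j)$, w.h.p.
\begin{equation}\label{gain}
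u(U_i-U_j)-\tfrac12v^\top K^{-1}v\ge u\sqrt{\mathcal I}\,(\Lambda-u\sqrt{\mathcal I})-o(\log p)\ge c\log p .
\end{equation}

\emph{Step 3: the shift.} Put $q=K^{-1}v$ and $h=-\Pi DX^\top q$. Replacing $(\A,\nu)$ by $(\A',\nu+h)$ changes the residual from $\varepsilon$ to $\varepsilon-\sigma^2q-e$, where $e=(\nu_i+h_i)x_i-(\nu_j+h_j)x_j$. It changes the log density of $\nu$, on the range of $\Pi$, by $q^\top XD\nu-\frac12q^\top(K-\sigma^2I)q$. So the joint log density changes by
\[
\mathcal L=u(U_i-U_j)-\tfrac12v^\top K^{-1}v+\sigma^{-2}\{e^\top(\varepsilon-\sigma^2q)-\tfrac12\|e\|^2\}.
\]
By Cauchy--Schwarz, $h_l^2\le\Pi_{ll}\,v^\top K^{-1}v$, so $\|h\|_\infty=o_P(u)$. Also $\max_l|x_l^\top\varepsilon|=O_P(\sigma\sqrt{n\log p})$ and $\|\sigma^2q\|\le\|v\|=O_P(\sigma\sqrt{\log p})$. The last term of $\mathcal L$ is therefore $o_P(\log p)$. By (\ref{gain}), $\mathcal L\ge2$ w.h.p.

Both $\A'$ and $h$ are functions of $(\A,X,y)$. Translating the variable of integration by $h$ shows that the ratio of the marginal likelihood of $\A'$ to that of $\A$ equals $E(e^{\mathcal L}\mid\A,X,y)$. This is at least $e^2\Pr(\mathcal L\ge2\mid\A,X,y)$, which exceeds $1$ w.h.p.
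\end{proof}

\begin{proof}[Proof of Theorem \ref{graph}]
Let $\kappa$ be the minimizer in (\ref{pinsker}), and write $V=V_\kappa$. The same $\kappa$ minimizes the differentiable function $\sigma^2+\kappa^2R^2+\tau_*^2\tr(V_\kappa^2)/n$, whose minimum is $\tau_*^2$. Setting its derivative to zero gives
\begin{equation}\label{stat}
\kappa^2R^2=\frac{\tau_*^2}{n}\tr(V-V^2),\qquad n-\tr V=\frac{n\sigma^2}{\tau_*^2}.
\end{equation}
Since $V_{jj}\ge1-\kappa\|Q\|^{1/2}$ and the degrees are bounded, (A4) gives $\kappa\ge c$. So $R\le\tau_*/\kappa=O(\tau_*)$ and $k=O(n/\log p)$.

\emph{Upper bound.} Each edge between $\A$ and $\A^c$ contributes at least $\eta^2$ to $\beta^{*\top}Q\beta^*$. Hence $|\partial\A|\le2R^2/\eta^2\le k$. By (\ref{stat}) and (A4), the penalty $P(V)$ is regular. We have $\|(I-V)\beta^*\|\le\kappa R$, so (\ref{filter}) gives $\tau\le(1+o(1))\tau_*$. Theorem \ref{oracle} applies to every sequence of parameters in the class, and this gives uniform consistency.

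\emph{The prior.} Fix a small $\delta>0$ and put
\[
\Pi=\frac{\tau_*^2}{n}(1-\delta)V\{I-(1-\delta)V\}^{-1}\preceq\frac{\tau_*^2}{n\delta}V .
\]
By (A4), $\max_j\Pi_{jj}=o(\sigma^2/n)$. On the range of $V$ we have $Q=(I-V)^2/\kappa^2$, so (\ref{stat}) gives $\tr(Q\Pi)\le(1-\delta)R^2$. The variance of $\nu^\top Q\nu$ is at most $2\|Q\|\|\Pi\|R^2$, which is $o(R^4)$ because $k\to\infty$. Thus w.h.p.
\begin{equation}\label{energy}
\nu^\top Q\nu\le(1-\delta/2)R^2 .
\end{equation}
At $x=n\sigma^2/\tau_*^2$, the left side of (\ref{fixpi}) equals $n-\delta\tr V$. Its slope is at least one, so
\begin{equation}\label{tpi}
n\sigma^2/\tau_*^2\le T_\Pi\le n\sigma^2/\tau_*^2+\delta n .
\end{equation}
This construction uses only that $Q$ is bounded and positive semi-definite, together with (\ref{stat}), (A4) and $nR^2/\tau_*^2\to\infty$.

\emph{Lower bound.} We may take $\eta=(1-\xi)\eta_*$. Put $u=(1-\xi/2)\eta_*$ and $k_0=\lceil k/\log k\rceil$. For small $\delta$, (\ref{tpi}) shows that Lemma \ref{lower}(a) applies. It remains to check that $\beta^*\in\Theta(\eta)$ w.h.p.

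The non-zero entries are $u(1+o_P(1))$ uniformly, so they exceed $\eta$. The vector $\beta^*$ differs from $u\one+\nu$ in $k_0$ entries, and $Q\one=0$. Hence
\[
\|Q^{1/2}\beta^*\|\le\|Q^{1/2}\nu\|+O_P(u\sqrt{k_0}).
\]
Since $u^2k=O(R^2)$ and $k_0=o(k)$, this is at most $R$ w.h.p., by (\ref{energy}).
\end{proof}

\begin{proof}[Proof of Theorem \ref{grid}]
Write $\ell=\log p$. By (\ref{weyl}), $\tau_*$ is a non-decreasing function of $(\sigma,HR)$, homogeneous of degree one, and of order $\sigma+HR$. Hence $k=O(n/(H^2\ell))$. Since $k\to\infty$, both $H$ and $n$ exceed every power of $\ell$.

We need the spectrum of a box with sides $n_1,\dots,n_d$ and volume $\mathrm{vol}$. Its own Laplacian has eigenvalues $\sum_i4\sin^2\{\pi l_i/(2n_i)\}$, $0\le l_i<n_i$. For a box in the interior of the grid, the principal submatrix of $Q$ has eigenvalues $\sum_i4\sin^2\{\pi l_i/(2n_i+2)\}$, $1\le l_i\le n_i$. Its eigenvectors are products of sines, with squared entries at most $2^d/\mathrm{vol}$.

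Let $Q'$ be either matrix, and suppose that $\min_in_i/H\to\infty$. Riemann sums show that $V'=(I-xHQ'^{1/2})_+$ satisfies
\begin{equation}\label{riemann}
\frac{H^d}{\mathrm{vol}}\tr(V'^2)\to c_dx^{-d},\qquad\frac{H^d}{\mathrm{vol}}\tr V'\to\frac{d+2}2\,c_dx^{-d}.
\end{equation}
By monotonicity in $x$, the convergence is uniform on $[x_0,\infty)$ for each $x_0>0$.

\medskip\emph{Upper bound.} As before, $|\partial\A|\le k$. Set aside two subsamples of size $m=\lceil n/\ell\rceil$. Partition the grid into \emph{large} boxes with sides in $[h_1,2h_1]$, where $h_1=\lceil H\ell^3\rceil$. Partition it also into \emph{small} boxes with sides in $[h_2,2h_2]$, where $h_2=\lceil\ell^{10}\rceil$. In each partition, at most $k$ boxes meet both $\A$ and $\A^c$.

\emph{Step 1: a rough estimate.} Let $\bar\beta$ be obtained by averaging $\beta^*$ over each large box. The spectral gap of a box gives $\|\beta^*-\bar\beta\|\le Ch_1R$. In the orthonormal system of normalized indicators of large boxes, $\bar\beta$ has at most $s_1=s/h_1^d+k$ non-zero coordinates, and $s_1\ell=o(m)$. The design in this system is standard Gaussian. The term $X(\beta^*-\bar\beta)+\varepsilon$ is Gaussian noise independent of that design, with variance at most $\sigma_1^2=C\ell^6\tau_*^2$.

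We use the standard bound for the Lasso in this setting. When $s_1\ell=o(m)$, the Lasso with tuning parameter a large multiple of $\sigma_1\sqrt{\ell/m}$ has squared Euclidean error $O(\sigma_1^2s_1\ell/m)$ w.h.p. (Bickel, Ritov and Tsybakov 2009, Theorem 7.2, with the restricted eigenvalue bound of Raskutti, Wainwright and Yu 2010). The first subsample thus gives an estimate $\beta^{(1)}$ with $\|\beta^{(1)}-\beta^*\|\le C\ell^3\tau_*$ w.h.p.

\emph{Step 2: screening.} On the second subsample compute
\[
\beta^{(2)}=\beta^{(1)}+X^\top(y-X\beta^{(1)})/m .
\]
For a small box $B$ put $f_B=\one_B/\sqrt{|B|}$. Given $\beta^{(1)}$, the error $f_B^\top(\beta^{(2)}-\beta^*)$ is an average of $m$ independent centered variables with sub-exponential norm $O(\ell^3\tau_*)$. By Bernstein's inequality, w.h.p.\ it is $O(\ell^4\tau_*/\sqrt n)$ for all $B$.

Mark $B$ if $|f_B^\top\beta^{(2)}|>\ell^5\tau_*/\sqrt n$. Then every marked box meets $\A$. Every box on which $\beta^*$ has a constant non-zero sign is marked, because there $|f_B^\top\beta^*|\ge\eta\ell^5\ge\ell^{11/2}\tau_*/\sqrt n$.

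In an unmarked box, each $|\beta_j^*|$ is therefore at most the oscillation of $\beta^*$ on the box. By Cauchy--Schwarz along a path, $\|\beta_B^*\|^2$ is at most $Ch_2^{d+1}$ times the sum of $(\beta_i^*-\beta_j^*)^2$ over the edges of $B$.

Let $\mathcal U$ be the union of the large boxes that meet a marked box. Apart from $O(k)$ of them, these large boxes lie in $\A$. Hence
\[
|\mathcal U|\le s+Ckh_1^d=(1+o(1))s,\qquad\|\beta^*_{\mathcal U^c}\|^2\le Ch_2^{d+1}R^2=o(\tau_*^2).
\]

\emph{Step 3: selection.} Let $x_*$ be the minimizer in (\ref{weyl}). Differentiation gives $c_dx_*^{-d}\le2/(d+2)$. Put $x=(1+\xi/2)x_*$. Let $V$ be block diagonal. On each large box of $\mathcal U$ it equals $(I-xHQ'^{1/2})_+$, with $Q'$ the Laplacian of that box, and elsewhere it is zero. By (\ref{riemann}),
\[
\tr V/n\le(1+\xi/2)^{-d}+o(1),\qquad\tr(V^2)/n\le c_dx_*^{-d}+o(1).
\]
Also $\|(I-V)\beta^*\|^2\le x^2H^2R^2+o(\tau_*^2)$. Condition on the two subsamples, and use $P(V)$ on the remaining $n-2m\sim n$ observations. This penalty is regular, and (\ref{filter}) gives $\tau\le(1+\xi/2+o(1))\tau_*$. Theorem \ref{oracle} completes the upper bound.

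\medskip\emph{Lower bound.} Take $\eta$, $u$ and $k_0$ as in the previous proof, and fix a small $\rho>0$. Since $s\le p/2$, the interior of the grid contains disjoint cubes $F$ and $F'$ with $|F|\sim(1-\rho)s$ and $|F'|\sim\rho s/2$. Let $J$ be the set of the remaining vertices.

The cube $F'$ serves only to create noise. The $2n$ lowest eigenvalues of $Q_{F'}$ are at most $C_\rho/H^2$. On $F'$ put $\beta^*=u\one+\nu'$, where $\nu'$ has independent $N(0,\pi')$ coordinates along the corresponding sine eigenvectors and $\pi'=c_\rho H^2R^2/n$. For small $c_\rho$, w.h.p.\ $\|Q^{1/2}\nu'\|\le\rho R/2$. The entries of $\nu'$ have variance $O(\pi'n/s)$, so $\|\nu'\|_\infty=o_P(u)$.

An $n\times2n$ standard Gaussian matrix has smallest singular value at least $\sqrt n/3$ w.h.p. Hence w.h.p.\ the covariance of $X_{F'}\nu'$ given $X_{F'}$ is at least $(n\pi'/9)I$. On this event the data can be simulated from the model without the columns of $F'$ and with noise variance $\bar\sigma^2=\sigma^2+n\pi'/9$. It suffices to prove the bound in that model. For fixed $\rho$, $\bar\sigma$ is of the same order as $\tau_*$.

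Let $\tau_F$ be the value of (\ref{pinsker}) for $(Q_F,(1-\rho)R,\bar\sigma)$, and let $V$ be the optimal filter. By (\ref{riemann}), and by the homogeneity and monotonicity of (\ref{weyl}),
\[
(1-o(1))(1-\rho)^2\tau_*\le\tau_F=O(\bar\sigma).
\]
Also $V_{jj}\le2^d\tr V/|F|=O(n/s)$. So (A4) holds for this triple. The prior of the previous proof gives a vector $\nu$ supported on $F$, for which (\ref{energy}) and (\ref{tpi}) hold with $((1-\rho)R,\bar\sigma,\tau_F)$ in place of $(R,\sigma,\tau_*)$. Choose $\rho$ small, and then $\delta$ small. Lemma \ref{lower}(b) applies, and every selector fails w.h.p.

Finally, the resulting vector lies in $\Theta_s(\eta)$ w.h.p. Its support has size $|F|+|F'|+k_0\le s$. Its non-zero entries are $u(1+o_P(1))$ uniformly. Since $u^2=O(R^2/k)$ and $s^{1-1/d}+k_0=o(k)$,
\[
\|Q^{1/2}\beta^*\|\le(1-\rho)R+\rho R/2+O\big(u\sqrt{s^{1-1/d}+k_0}\big)\le R.\qedhere
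\]
\end{proof}

\section*{References}
{\small\setlength{\parindent}{0pt}\setlength{\parskip}{2pt}
Bellec, P. C. and Zhang, C.-H. (2023). Debiasing convex regularized estimators and interval estimation in linear models. \emph{Ann. Statist.} 51.

Bickel, P. J., Ritov, Y. and Tsybakov, A. B. (2009). Simultaneous analysis of Lasso and Dantzig selector. \emph{Ann. Statist.} 37.

Butucea, C., Ndaoud, M., Stepanova, N. A. and Tsybakov, A. B. (2018). Variable selection with Hamming loss. \emph{Ann. Statist.} 46.

Canny, J. (1986). A computational approach to edge detection. \emph{IEEE Trans. Pattern Anal. Mach. Intell.} 8.

Celentano, M., Montanari, A. and Wei, Y. (2023). The Lasso with general Gaussian designs with applications to hypothesis testing. \emph{Ann. Statist.} 51.

Cheng, C. and Montanari, A. (2024). Dimension free ridge regression. \emph{Ann. Statist.} 52.

Dicker, L. H. (2016). Ridge regression and asymptotic minimax estimation over spheres of growing dimension. \emph{Bernoulli} 22.

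El Anbari, M. and Mkhadri, A. (2013). The adaptive Gril estimator with a diverging number of parameters. arXiv:1302.6390.

Fan, J. and Li, R. (2001). Variable selection via nonconcave penalized likelihood and its oracle properties. \emph{J. Amer. Statist. Assoc.} 96.

Fan, J., Xue, L. and Zou, H. (2014). Strong oracle optimality of folded concave penalized estimation. \emph{Ann. Statist.} 42.

Gao, M. and Aragam, B. (2025). Optimality and computational barriers in variable selection under dependence. arXiv:2510.03990.

Hebiri, M. and van de Geer, S. (2011). The Smooth-Lasso and other $\ell_1+\ell_2$-penalized methods. \emph{Electron. J. Stat.} 5.

Huang, J., Ma, S., Li, H. and Zhang, C.-H. (2011). The sparse Laplacian shrinkage estimator for high-dimensional regression. \emph{Ann. Statist.} 39.

Javanmard, A. and Montanari, A. (2014). Hypothesis testing in high-dimensional regression under the Gaussian random design model: asymptotic theory. \emph{IEEE Trans. Inform. Theory} 60.

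Jia, J. and Yu, B. (2010). On model selection consistency of the Elastic Net when $p\gg n$. \emph{Statist. Sinica} 20.

Laurent, B. and Massart, P. (2000). Adaptive estimation of a quadratic functional by model selection. \emph{Ann. Statist.} 28.

Ndaoud, M. and Tsybakov, A. B. (2020). Optimal variable selection and adaptive noisy compressed sensing. \emph{IEEE Trans. Inform. Theory} 66.

Pathak, R., Wainwright, M. J. and Xiao, L. (2024). Noisy recovery from random linear observations: sharp minimax rates under elliptical constraints. \emph{Ann. Statist.} 52.

Pinsker, M. S. (1980). Optimal filtering of square-integrable signals in Gaussian noise. \emph{Probl. Inf. Transm.} 16.

Raskutti, G., Wainwright, M. J. and Yu, B. (2010). Restricted eigenvalue properties for correlated Gaussian designs. \emph{J. Mach. Learn. Res.} 11.

Reeves, G., Xu, J. and Zadik, I. (2019). The all-or-nothing phenomenon in sparse linear regression. \emph{Proc. COLT}.

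Wainwright, M. J. (2009). Sharp thresholds for high-dimensional and noisy sparsity recovery using $\ell_1$-constrained quadratic programming (Lasso). \emph{IEEE Trans. Inform. Theory} 55.

Zhang, C.-H. and Zhang, S. S. (2014). Confidence intervals for low dimensional parameters in high dimensional linear models. \emph{J. R. Stat. Soc. B} 76.

Zhang, Y., Liu, W. and Yang, Y. (2026). A unified descriptive-complexity framework for model selection under correlated designs. arXiv:2608.26618.

Zou, H. (2006). The adaptive Lasso and its oracle properties. \emph{J. Amer. Statist. Assoc.} 101.

Zou, H. and Hastie, T. (2005). Regularization and variable selection via the elastic net. \emph{J. R. Stat. Soc. B} 67.

Zou, H. and Zhang, H. H. (2009). On the adaptive elastic-net with a diverging number of parameters. \emph{Ann. Statist.} 37.
\par}
\end{document}
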